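# Estimating Loss on IID Clusters under Uniform Leakage of Unknown Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustering errors leak records across cross-validation folds. Barnes and Dubrawski showed how to remove the resulting bias when the leakage probability is known. We treat the case where it is unknown. We assume that $k$ equally likely clusters are drawn IID from an arbitrary law, that errors strike records independently with a common probability, and that the loss is bounded. The error probability cannot in general be determined, yet the leave-one-cluster-out loss can still be approximated.

With training sets of size $n$ and unlimited records, the minimax error for evaluating all learners simultaneously has exact order $\min\{1,\,n/k,\,\sqrt{n/(k\log k)}\}$. This holds for unidirectional leakage, and for bidirectional leakage with error probability at most $1/2$. No irreducibility condition, anchor set or audit is needed.

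For unidirectional leakage with $n=O(k)$ and at least half of the records linked in expectation, we also give a distribution-free, finite-sample estimator. For any learner, it attains error $O(\sqrt{\log\log k/\log k})$ from $k^{1+o(1)}$ records and $k^{o(1)}$ training runs.

## 1 Introduction

To measure how a classifier will perform on new patients, one holds out all records of a patient and trains on the rest. This is leave-one-cluster-out (LOCO) cross-validation. Patient identities often come from record linkage, which misses some links. A missed record stays in the training fold, where the learner can use it to recognize the held-out patient. Barnes and Dubrawski [1] named this *dependency leakage*.

Their binomial block bootstrap (B3) adds leakage on purpose and extrapolates the loss back to zero leakage. Doing so requires knowing how far back zero is. An analyst who lacks the true clustering will seldom know its error rate: an unlinked record may be a missed link, or it may belong to a patient seen only once. The authors of [1] propose to recover the rate by minimizing a regression residual. We show that this residual vanishes in the limit for every candidate rate.

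Other methods cannot always recover the rate either. In Section 4, a perfect linkage is indistinguishable from one that misses a ninth of its links, even with unlimited data.

Our main finding is that the loss can be estimated anyway. The information comes from an assumption that is part of the model of [1] but is unused in its single-fold analysis: the clusters themselves are IID.

Suppose we subtract from the training distribution the largest multiple of the clusters that leaves it nonnegative. We overshoot only if the remaining data dominate a multiple of the cluster average. If clusters occupy small regions, then by chance some region holds many of them, and no distribution fixed in advance covers such a peak. A large overshoot therefore requires heavily overlapping clusters, and in that case a single cluster has little effect on any learner.

We prove three results for equally likely IID clusters, uniform errors and bounded loss. Write

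$$\rho(n,k)=\min\Big\{1,\ \frac nk,\ \sqrt{\frac{n}{k\log k}}\Big\}.$$

1. With unlimited records, maximal subtraction evaluates all learners simultaneously with error $O(\rho)$ (Theorem 3.2). The same holds for bidirectional leakage with error probability at most $1/2$ (Theorem 3.8).
2. No estimator improves on this order (Theorem 4.1). Simultaneous consistency is thus possible exactly when $n=o(k\log k)$. For $n=O(k)$, the lower bound holds for one fixed classifier.
3. Suppose leakage is unidirectional, $n=O(k)$, and a record is linked with probability at least $1/2$. Then any learner can be evaluated consistently, uniformly over distributions, from $\omega(k\log k)$ records. With $k^{1+o(1)}$ records and $n\asymp k$, the error is optimal up to a factor $O(\sqrt{\log\log k})$ (Theorem 3.6).

The regime $n\asymp k$ is the one in which each cluster contributes a few records to a training set. There the bias of uncorrected LOCO can be a constant, while the optimal error is $\Theta(1/\sqrt{\log k})$.

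## 2 Evaluation with imperfect clusters

The sequel [2] to [1] gives faster estimators for a known leakage probability. Under shape conditions on the loss curve, it also tests for leakage bias without knowing that probability, but the test does not estimate the bias. Other corrections rely on a model of the correlation [3] or on test items deliberately inserted at known rates [4].

Recovering the leakage probability is an instance of mixture proportion estimation. Blanchard, Lee and Scott [5] introduced the maximal proportion of one distribution in another, which equals the true proportion under an *irreducibility* condition. Convergence rates are known under anchor-set and separability conditions [6], and mutual contamination is treated in [7, 8]. When irreducibility fails, Yao et al. [9] modify the problem to reduce bias, and Zhu et al. [10] restore identifiability from side information about a posterior probability.

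Our unlimited-data estimators use the maximal proportion of [5] and the maximal denoising of [7]. What is new, to our knowledge, is the guarantee. The proportion may be wrong by a constant, and still the loss of every learner is recovered at the optimal rate. The finite-sample result needs a different estimator, because we assume nothing that makes the maximal proportion learnable at a uniform rate.

Several ingredients have precedents. Hutter [11], also motivated by test contamination, tests independence using the fluctuations that IID sampling forces on duplicate counts. Lemma 3.5 is a relative of the assumption-free stability of bagging [12]. Signed weights that undo noise appear in [13]. The second moment method and the two-round exposure in Appendix A are standard for random graphs [14].

## 3 The maximal subtraction estimator

Section 3.1 fixes the model. Sections 3.2 and 3.3 treat unidirectional leakage, first with unlimited data and then with finite data. Section 3.4 allows records to move in both directions.

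### 3.1 Problem setup

Records $z=(x,y)$ lie in a standard Borel space $\mathcal Z$. The cluster distributions $P_1,\dots,P_k$, $k\ge2$, are IID from an arbitrary law $H$, and $\bar P$ is their average. An arbitrary fixed distribution $P_0$ generates all other records, such as those of entities seen once. Given the clusters, records are IID with latent *origin* $c$:

$$\mathbb P(c=0)=1-p,\qquad \mathbb P(c=j)=p/k\quad(j\in[k]),\qquad z\sim P_c .$$

A record of origin $j\ge1$ receives the label $\hat c=j$ with probability $1-\eta>0$, independently of $z$. All other records are unlinked and have $\hat c=0$. The *instance* $(H,P_0,p,\eta)$, with $p>0$, is unknown. Put

$$Q=(1-p)P_0+p\bar P,\qquad s=p(1-\eta),\qquad \theta=p/s .$$

Thus $s$ is the probability that a record is linked, and each cluster is $\theta$ times as large as its linked part. Knowing the law of $(z,\hat c)$ is equivalent to knowing $(Q,s,P_1,\dots,P_k)$. We call this *unlimited data*.

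A learner $f$ is any possibly randomized map from $n$ records to a predictor. The loss $\ell$ takes values in $[0,1]$. For a signed measure $R$ of total mass one, define

$$\Lambda_z(R)=\int \mathbb E\,\ell\big(y,f(x\mid\mathcal T)\big)\,R^{\otimes n}(d\mathcal T).$$

For $w\in[0,\infty)^k$ let $|w|=\sum_jw_j$, and write $1_j$ and $1_J$ for indicator vectors. Subtracting $w_j$ copies of the linked part of each cluster $j$ gives

$$Q[w]=\frac{kQ-s\sum_jw_jP_j}{k-s|w|},\qquad e(b)=\frac1k\sum_{j=1}^k\int\Lambda_z\big(Q[b1_j]\big)\,P_j(dz).$$

The LOCO loss under the observed clustering is $e(1)$. Our target is the LOCO loss under the true clustering,

$$\mathrm{Err}=e(\theta).$$

Each fold is the unidirectional model of [1], with $P_{\mathcal V}=P_j$, $P_{\mathcal T}=Q[\theta1_j]$ and $p_0=(p-s)/(k-s)$. Unlimited data determine the curve $e$. The difficulty is choosing the point at which to read it.

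**Proposition 3.1.**

1. *With unlimited data and bootstrap replicates, the residual in Algorithm 2 of [1] is zero for every candidate $\hat p_0<1$. Hence Assumption 1 of [1] does not hold.*
2. *If $P_1,\dots,P_k$ may be arbitrary rather than IID, then for $n=k$ no estimator has vanishing worst-case error, even with unlimited data.*

*Proof.* Let $u$ be the injected fraction. The expected loss $\int\Lambda_z((1-u)Q[1_j]+uP_j)\,dP_j$ is a polynomial of degree at most $n$ in $u$. The columns of the B3 matrix evaluate the degree-$n$ Bernstein polynomials at $\hat p_0+(1-\hat p_0)u$. For every $\hat p_0<1$, these span all polynomials of degree at most $n$ in $u$.

For the second claim, let $P_j$ be the point mass at $j$, let $P_0$ be uniform on $[k]$, and let $s=1/2$. Then $p=1$ and $p=1/2$ give the same observable law. For a learner that errs exactly on unseen records, $\mathrm{Err}=1$ in the first case. In the second, $\mathrm{Err}=(1-\frac1{2k-1})^k\le e^{-1/2}$. □

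Below, $C$ and $c$ denote positive constants that may change from line to line. They are absolute unless stated otherwise. For probability measures $R$ and $R'$, subadditivity of total variation and Pinsker's inequality give

$$|\Lambda_z(R')-\Lambda_z(R)|\le\min\Big\{1,\ n\,\mathrm{TV}(R',R),\ \sqrt{n\chi^2(R'\|R)/2}\Big\}.\tag{1}$$

### 3.2 Unidirectional leakage with unlimited data

Let $\theta^+=\max\{b: bs\bar P\le Q\}$ be the largest multiple that can be subtracted from all clusters at once. It is determined by the observable law, and $\theta^+\ge\theta$.

**Theorem 3.2.** *For every instance and every $n$,*

$$\mathbb E\sup_f\,|e(\theta^+)-\mathrm{Err}|\le C\rho(n,k).$$

The proof rests on two lemmas. The first says that many small IID sets must pile up somewhere. Its provision for spoiled pairs is needed only for finite data.

**Lemma 3.3.** *Let $\xi_1,\dots,\xi_K$ be IID, let $1\le r\le K$, and let $A$ be a measure of mass at most one. Let $h(z,\xi)\in[0,1]$ satisfy*

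$$\int h(z,\xi)\,A(dz)\le\kappa\ \text{ for all }\xi,\qquad \beta:=K\,\mathbb E\int h(z,\xi_1)\,A(dz)>0 .$$

*Say that an $r$-set $J\subseteq[K]$ covers $z$ if $h(z,\xi_j)>0$ for all $j\in J$. Suppose some pairs $(z,J)$ are declared spoiled. Whenever $J$ covers $z$, assume this has conditional probability at most $\zeta$ given $(\xi_j)_{j\in J}$. Then, with probability at least*

$$1-4\kappa(1+2r/\beta)^r-2\zeta,$$

*some $J$ covers a set of positive $A$-measure on which $(z,J)$ is not spoiled.*

*Proof.* See Appendix A.1. □

**Lemma 3.4.** *Fix a probability measure $R$. Let $\delta^*=\max\{\delta:\delta\bar P\le R\}$ and*

$$D=\Big(\frac{\delta^*}k\Big)^2\sum_{j=1}^k\int\Big(\frac{dP_j}{dR}\Big)^2dR,$$

*with $D=0$ if $\delta^*=0$. Then $\mathbb ED\le C/\log k$.*

*Proof.* Put $\lambda=\log k$. For $\delta\in(0,1]$ let $u_j=(\delta/k)\,dP_j/dR$, using the absolutely continuous part of $P_j$. Then $\int u_j\,dR\le\delta/k$. If $\delta\le\delta^*$, then $\sum_ju_j\le1$ almost everywhere.

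Taking $\delta=\delta^*$ gives $D\le\delta^*\le1$. We may therefore assume that $k$ is large and consider only $\delta^*\ge1/\lambda$. Rounding $\delta^*$ down to a power of two changes $D$ by a factor of at most four and leaves $O(\log\lambda)$ possible values. So it suffices to prove, for each fixed $\delta$,

$$\mathbb P\Big(\delta\le\delta^*,\ \int\sum_ju_j^2\,dR>\frac{134}\lambda\Big)\le\frac{4\lambda}{\sqrt k}.\tag{2}$$

Let $r$ range over the powers of two in $[2,\lambda]$. Set $X_r=\sum_jR(u_j>1/r)$ and $\beta_r=\mathbb EX_r$. Each summand of $X_r$ is at most $r/k$. When $\delta\le\delta^*$, splitting the values of $u_j$ into dyadic ranges gives

$$\int\sum_ju_j^2\,dR\le\frac2\lambda+4\sum_r\frac{X_r}{r^2}.\tag{3}$$

Suppose first that some $r$ has $\beta_r>0$ and $(1+2r/\beta_r)^r\le\sqrt k$. Apply Lemma 3.3 with $A=R$, $h=\mathbf 1\{u_j>1/r\}$, $\kappa=r/k$ and $\zeta=0$. With probability at least $1-4\lambda/\sqrt k$, some $r$ of the $u_j$ exceed $1/r$ on a common set of positive measure. This forces $\delta>\delta^*$, so (2) holds.

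Otherwise every $r$ satisfies

$$\beta_r\le\frac{2r}{e^{\lambda/(2r)}-1}\le\frac{16r^3}{\lambda^2}.$$

Then $\sum_rX_r/r^2$ has mean at most $32/\lambda$. It is a sum of $k$ IID terms in $[0,1/k]$. By Chebyshev's inequality it exceeds $33/\lambda$ with probability at most $\lambda^2/k$, and (3) gives (2). □

*Proof of Theorem 3.2.* Take $R=P_0$ in Lemma 3.4. Then $q:=s\theta^+=p+(1-p)\delta^*\le1$, and we may assume $q>p$. Both $R_j=Q[\theta1_j]$ and $R_j^+=Q[\theta^+1_j]$ are probability measures, and

$$R_j^+-R_j=\frac{q-p}{k-q}\,(R_j-P_j).$$

Hence $\mathrm{TV}(R_j^+,R_j)\le2/k$. Since $R_j\ge(1-p)P_0$, we also have

$$\sum_j\chi^2(R_j^+\|R_j)\le\frac{4(1-p)^2(\delta^*)^2}{k^2}\sum_j\frac1{1-p}\int\Big(\frac{dP_j}{dP_0}\Big)^2dP_0\le4D .$$

By (1) and Cauchy–Schwarz, every learner has error at most $\min\{1,2n/k,\sqrt{2nD/k}\}$. Take expectations and apply Jensen's inequality and Lemma 3.4. □

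**Remark** Correction is needed in this model. Let each $P_j$ be a point mass at a uniform point of $[0,1]$, with $p=1$ and $n=k$. The learner of Proposition 3.1 has $\mathrm{Err}=1$ but $e(1)\le e^{-\eta}$.

### 3.3 Unidirectional leakage with finite data

Throughout this section we assume $n\le Bk$ and $s\ge1/2$, so that $1\le\theta\le2$. Constants here and in Appendices A.2 and A.3 may depend on $B$ only.

A finite sample cannot verify $bs\bar P\le Q$ on all measurable sets. We instead check two consequences of it that can be measured through the learner. For $j\in J\subseteq[k]$, define the *influence*

$$\Delta_z^{a,b}(j,J)=\Lambda_z\big(Q[a1_J+(b-a)1_j]\big)-\Lambda_z\big(Q[a1_J]\big).\tag{4}$$

This is the effect of raising the subtraction of cluster $j$ from $a$ to $b$, while the rest of $J$ stays at $a$. Few clusters can have large influence on the same record.

**Lemma 3.5.** *There is a constant $C_1\ge1$ such that the following hold for every $z$, all cluster distributions, all $|I|,|J|\le k/8$, and all $a,b,b'\in[0,2]$.*

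1. *If $a\le\theta$, then $\sum_{j\in J}\Delta_z^{a,\theta}(j,J)^2\le C_1$.*
2. *$\sum_{j=1}^k\Delta_z^{a,b}(j,\{j\})^2\le C_1$.*
3. *Summing over distinct $i,j\notin I$,*
$$\sum_{i,j}\Big(\Delta_z^{\theta,b}(j,I\cup\{j\})-\Delta_z^{\theta,b}(j,I\cup\{i,j\})\Big)^2\le C_1 .$$
4. *$|\Delta_z^{\theta,b}(j,J)-\Delta_z^{\theta,b'}(j,J)|\le C_1|b-b'|$.*

*Proof.* See Appendix A.2. □

Algorithm 1 rejects a candidate $b$ for either of two reasons. The region influenced by a cluster may hold too few records to support the subtraction. Alternatively, too many clusters may influence one record, which Lemma 3.5(1) rules out at the true value.

---

**Algorithm 1** Maximal subtraction with finite data

*Parameters:* an integer $L$; $\epsilon=\sqrt{C_1/L}$; $t=\lceil e^{C_2L}\log k\rceil$ for a large constant $C_2$; the grid $G=\{1,1+\frac1k,\dots,2\}$. A ratio with zero denominator is set to zero.

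1. Train $f$ on $t$ disjoint blocks $\mathcal T_1,\dots,\mathcal T_t$ of $n$ records. Let $m_{ij}$ count the records of $\mathcal T_i$ labelled $j$.
2. Set aside $kt$ further records, called *probes*. Let $\mu(S)$ be the number of probes in $S$, divided by $t$. Define $\hat\mu_j(S)$ likewise, counting only probes labelled $j$.
3. For each $w$ with at most $L$ nonzero entries, all in $G$, put
$$W_i=\prod_j(1-w_j)^{m_{ij}},\qquad \hat\Lambda_z[w]=\frac{\sum_iW_i\,\ell(y,f(x\mid\mathcal T_i))}{\sum_iW_i}.$$
Define $\hat\Delta$ from $\hat\Lambda$ as in (4), and let $\hat S_j^{a,b}=\{z:|\hat\Delta_z^{a,b}(j,\{j\})|>7\epsilon\}$.
4. Accept $b\in G$ if both tests below pass for every $a\in G$ with $a\le b$.
   - *Mass test:* $\mu(\hat S_j^{a,b})\ge b\,\hat\mu_j(\hat S_j^{a,b})-\epsilon^3$ for every $j$.
   - *Crowding test:* no probe $z$ and $L$-set $J$ satisfy $|\hat\Delta_z^{a,b}(j,J)|>2\epsilon$ for all $j\in J$.
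5. Let $\hat\theta$ be the largest accepted value; $b=1$ is always accepted. Return the average of $\hat\Lambda_z[\hat\theta1_{\hat c}]$ over the linked probes $(z,\hat c)$, clipped to $[0,1]$.

---

**Theorem 3.6.** *Assume $n\le Bk$ and $s\ge1/2$. There are constants $C,c,L_0$, depending only on $B$, with the following property. If $L\ge L_0$ and $L\log L\le c\log k$, then Algorithm 1 uses at most $e^{CL}k\log k$ records and $e^{CL}\log k$ training runs. For every such instance and every learner, its output satisfies*

$$\mathbb E\,|\widehat{\mathrm{Err}}-\mathrm{Err}|\le C/\sqrt L .$$

**Remark** Letting $L$ grow slowly gives uniform consistency from $\omega(k\log k)$ records. The largest permitted $L$ gives error $O(\sqrt{\log\log k/\log k})$ from $k^{1+o(1)}$ records and $k^{o(1)}$ runs. After training, the tests take $k^{O(L)}$ arithmetic operations, which is polynomial for any fixed accuracy.

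The main step shows that a harmful overshoot cannot pass both tests. Define $\mu_j$ like $\hat\mu_j$, but counting probes of true origin $j$.

**Lemma 3.7.** *Under the conditions of Theorem 3.6, fix $b\in[\theta,2]$. Write $\Delta=\Delta^{\theta,b}$ and $S_j=\{z:|\Delta_z(j,\{j\})|>5\epsilon\}$. The probability that both of the following hold is at most $C\epsilon^2$.*

- *(E1) At least $\epsilon k$ indices $j$ satisfy $(\mu-\mu_j)(S_j)\ge3\epsilon^5$.*
- *(E2) No probe $z$ and $L$-set $J$ satisfy $|\Delta_z(j,J)|>4\epsilon$ for all $j\in J$.*

*Proof.* See Appendix A.3. □

*Proof of Theorem 3.6.* Choose $C_2$ and $L_0$ large, and then $c$ small. This makes $\epsilon$ small and makes every factor $L^{O(L)}$ below at most $\sqrt k$. A superscript minus denotes rounding down to multiples of $1/k$.

*Step 1: concentration.* Condition on the clusters. Weighting a record by $1-w_{\hat c}$, with $w_0=0$, turns $Q$ into $Q-\frac sk\sum_jw_jP_j$. Therefore $|W_i|\le1$ and

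$$\mathbb EW_i=(1-s|w|/k)^n\ge e^{-4BL},\qquad \mathbb E\big[W_i\,\ell(y,f(x\mid\mathcal T_i))\big]=\Lambda_z(Q[w])\,\mathbb EW_i .$$

Apply Hoeffding's inequality, with a union bound over the $kt$ probes and the at most $(3k^2)^L$ grid vectors. Rounding $w$ changes $Q[w]$ by $O(L/k^2)$ in total variation norm, and $Q[w]$ has norm $1+O(L/k)$. Rounding thus changes $\Lambda_z$ by at most $e^{CL}/k$. With probability at least $1-1/k$, we obtain

$$|\hat\Lambda_z[w^-]-\Lambda_z(Q[w])|\le\epsilon/2\tag{5}$$

for all probes $z$ and all $w$ with at most $L$ nonzero entries, each in $[1,2]$.

The sets $\hat S_j^{a,b}$ do not depend on the probes. For fixed $S$, the counts $t\mu_j(S)$ and $t\hat\mu_j(S)$ are binomial with means $tpP_j(S)$ and $tsP_j(S)$. By Bernstein's inequality, with probability at least $1-1/k$,

$$|\mu_j(\hat S_j^{a,b})-\theta\hat\mu_j(\hat S_j^{a,b})|\le\epsilon^3,\qquad \tfrac14\le\hat\mu_j(\mathcal Z)\le2\tag{6}$$

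for all $j$ and all $a\le b$ in $G$. Assume (5) and (6) from now on.

*Step 2: $\theta^-$ is accepted.* The mass test passes by (6), since $\mu\ge\mu_j$. If the crowding test failed, (5) would give $|\Delta_z^{a,\theta}(j,J)|>\epsilon$ for all $j\in J$. This contradicts Lemma 3.5(1), because $L\epsilon^2=C_1$. Hence $\hat\theta\ge\theta^-$.

*Step 3: an accepted overshoot is harmless.* With $\theta^-$ in place of $\hat\theta$, the output would be within $\epsilon/2$ of the average of $\Lambda_z(Q[\theta1_{\hat c}])$ over the linked probes. These are at least $kt/4$ IID values in $[0,1]$ with mean $\mathrm{Err}$, so the expected error would be $O(\epsilon)$.

It remains to treat $\hat\theta>\theta^-$, in which case $\hat\theta>\theta$. Write $\hat\Delta$ and $\hat S_j$ for the quantities with $(a,b)=(\theta^-,\hat\theta)$. By (5) and Lemma 3.5(4),

$$|\hat\Delta_z|\le\epsilon+C_1(\hat\theta-\theta)\quad\text{at every probe.}\tag{7}$$

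Replacing $\theta^-$ by $\hat\theta$ therefore changes the output by at most $7\epsilon+\frac Ck\sum_j\hat\mu_j(\hat S_j)$. This is $O(\epsilon)$ unless at least $\epsilon k$ indices have $\hat\mu_j(\hat S_j)\ge\epsilon$.

Suppose they do. Then some probe lies in a set $\hat S_j$, and (7) gives $\hat\theta-\theta\ge6\epsilon/C_1$. For each of these indices, the mass test and (6) give

$$(\mu-\mu_j)(\hat S_j)\ge(\hat\theta-\theta)\epsilon-2\epsilon^3\ge3\epsilon^5 .$$

Take a point $b$ within $\epsilon/C_1$ of $\hat\theta$ from a fixed net of $O(1/\epsilon)$ points in $[\theta,2]$. Then $|\hat\Delta-\Delta^{\theta,b}|\le2\epsilon$ at every probe. So the last display implies (E1) for this $b$, and the crowding test implies (E2). By Lemma 3.7 and a union bound over the net, this has probability $O(\epsilon)$. The error never exceeds one, so its expectation is $O(\epsilon)$. □

### 3.4 Bidirectional leakage with unlimited data

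Now take $p=1$, which is the mixture model of [1] with equal weights. Each record keeps its true label, except that with unknown probability $\eta\le1/2$ the label is redrawn uniformly from $[k]$. Both folds are now contaminated. Unlimited data reveal the distributions $O_j=(1-\eta)P_j+\eta\bar P$, and hence their average $\bar P$. With $\bar P_{-j}$ the average of the clusters other than $j$, the target is

$$\mathrm{Err}=\frac1k\sum_j\int\Lambda_z(\bar P_{-j})\,dP_j .$$

Let $\eta^+$ be the largest number in $[0,1/2]$ with $\eta^+\bar P\le O_j$ for all $j$. Let $\mathrm{Err}^+$ be the target computed from $P_j^+=(O_j-\eta^+\bar P)/(1-\eta^+)$.

**Theorem 3.8.** *For $k\ge4$, every $H$, every $n$ and every $\eta\le1/2$,*

$$\mathbb E\sup_f|\mathrm{Err}^+-\mathrm{Err}|\le C\rho(n,k).$$

*Proof.* Put $\gamma=(\eta^+-\eta)/(1-\eta)\in[0,1/2]$. Then $P_j=(1-\gamma)P_j^++\gamma\bar P$, and the $P_j^+$ average to $\bar P$. Consequently

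$$\mathrm{Err}^+-\mathrm{Err}=\frac1k\sum_j\int\big[\Lambda_z(\bar P^+_{-j})-\Lambda_z(\bar P_{-j})\big]dP_j^+ +\frac1k\sum_j\int\big[\Lambda_z(\bar P_{-j})-\Lambda_z(\bar P)\big]d(P_j^+-P_j).$$

The measure $P_j^+-P_j$ has norm at most $2\gamma$. Also,

$$\bar P-\bar P_{-j}=\frac{P_j-\bar P_{-j}}k,\qquad \bar P^+_{-j}-\bar P_{-j}=-\frac\gamma{1-\gamma}\cdot\frac{P_j-\bar P_{-j}}k .$$

By (1), every learner has error at most $C\min\{1,n/k,\sqrt{nD'/k}\}$, where $D'=(\gamma/k)^2\sum_j\chi^2(P_j\|\bar P_{-j})$.

Split $[k]$ into two nearly equal halves. Let $I$ be one half, with average $\bar P_I$, and let $R$ be the average of the other. Every $P_j$ dominates $\gamma\bar P$, so $R\ge(\gamma/3)\bar P_I$. Moreover $\bar P_{-j}\ge R/3$ for $j\in I$. The terms of $D'$ with $j\in I$ thus sum to at most $27D$, where $D$ is defined as in Lemma 3.4 from $R$ and the clusters in $I$.

Those clusters are independent of $R$, so the lemma applies conditionally on $R$. Exchanging the halves gives $\mathbb ED'\le C/\log k$. □

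## 4 Lower bounds

We now construct one observable law with two explanations. In the first, the clustering is perfect. In the second, its error probability is $1/9$.

**Theorem 4.1.** *Let $k$ be large and $n\ge1$. Consider either the unidirectional model with $s=1/2$ or the bidirectional model. Allow any estimator $\hat e$ with unlimited data, and restrict to instances with $\eta\in\{0,1/9\}$. On a suitable finite record space, with zero-one loss:*

1. *Some instance has $\mathbb E\sup_f|\hat e(f)-\mathrm{Err}(f)|\ge c\rho(n,k)$.*
2. *For one classifier $f$ depending only on $n$ and $k$, some instance has $\mathbb E|\hat e(f)-\mathrm{Err}(f)|\ge c\rho(\min\{n,k\},k)$.*
3. *Every test of $\eta=0$ against $\eta=1/9$ has worst-case error probabilities summing to at least $1-1/k$.*

*Proof.* We begin with the unidirectional model.

*Construction.* Let $\alpha=\lceil C_0\log k\rceil$ and $d=\lfloor k/\alpha\rfloor$. A record is a type $x\in[d]$, with response always $1$. Draw type probabilities from $\mathrm{Dirichlet}(\alpha,\dots,\alpha)$, and draw types $x_1,\dots,x_k$ IID from them. Let $P_j$ be the point mass at $x_j$, and let $m_x$ count the clusters of type $x$.

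Independently, let $(r_x)$ be the counts of $8k$ uniform draws from $[d]$. Put $v_x=r_x-m_x$ and

$$Q(x)=\frac{8m_x+r_x}{16k}=\frac{9m_x+v_x}{16k}.$$

These two expressions give two readings of the same observable law, both with $s=1/2$:

$$\text{I: }\ p=\tfrac12,\ \eta=0,\ P_0=\tfrac r{8k};\qquad\quad\text{II: }\ p=\tfrac9{16},\ \eta=\tfrac19,\ P_0=\tfrac v{7k}.$$

Reading I is a prior over instances by construction. We claim that reading II is also one, after conditioning on $\mathcal E=\{v_x\ge\alpha\text{ for all }x\}$. Given such a $v$, every sequence $(x_1,\dots,x_k)$ has probability proportional to

$$\prod_x\frac{(\alpha+m_x-1)!}{(v_x+m_x)!}\ \propto\ \mathbb E\prod_x\omega_x^{m_x}=\mathbb E\Big[\Big(\sum_x\omega_x\Big)^k\prod_{j=1}^k\frac{\omega_{x_j}}{\sum_x\omega_x}\Big],$$

where the $\omega_x\sim\mathrm{Beta}(\alpha,v_x+1-\alpha)$ are independent. So, given $P_0=v/(7k)$, the law of the clusters is a mixture of IID laws, as required.

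Represent the Dirichlet vector by normalized Gamma variables. For large $C_0$, Chernoff bounds show that every type probability is at most $2\alpha/k$, except with probability $1/(2k)$. Binomial Chernoff bounds then show that

$$\mathcal E'=\{m_x\le3\alpha\text{ and }4\alpha\le r_x\le16\alpha\text{ for all }x\}\subseteq\mathcal E$$

has probability at least $1-1/k$. The two priors therefore induce observations within total variation $1/k$ of each other, which proves claim 3.

*Separation of the losses.* A learner may ignore records, so assume $n\le k\log k$ for claim 1 and $n\le k$ for claim 2. Work on $\mathcal E'$, where $Q(x)\asymp\alpha/k$.

Consider the classifier that errs on type $x$ exactly when that type occurs at most $\tau_x$ times in training. In a fold of type $x$, its loss is $\mathbb P(\mathrm{Bin}(n,q)\le\tau_x)$ with $q=(kQ(x)-p)/(k-p)$. From reading I to reading II, $q$ falls by at least $1/(32k)$ and stays within $1/k$ of $Q(x)$. The derivative of the loss in $q$ is $-n\,\mathbb P(\mathrm{Bin}(n-1,q)=\tau_x)$, so no fold's loss decreases.

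Take $\tau_x=\lfloor(n-1)q_x\rfloor$ for some $q_x\in[0,1]$. By Stirling's formula,

$$q\le\tfrac12\ \text{ and }\ n(q-q_x)^2\le Cq\quad\Longrightarrow\quad\mathbb P(\mathrm{Bin}(n-1,q)=\tau_x)\ge\frac c{\sqrt{1+nq}}.\tag{8}$$

When $nq$ is small, the hypothesis forces $\tau_x=0$ and (8) is immediate. A fold satisfying the hypothesis throughout the range of $q$ has its loss increased by at least

$$\frac{cn}{k\sqrt{1+n\alpha/k}}\ge c\rho(n,k).$$

For claim 1, take $q_x=Q(x)$. Every fold satisfies the hypothesis of (8), since $n/k^2\le(\log k)/k$.

For claim 2, take $q_x=1/d$, which does not depend on the instance. We have $\mathbb EQ(x)=1/d$ and $\operatorname{Var}m_x\le3k/d$, so $\operatorname{Var}Q(x)\le C\alpha/k^2$. By the Chebyshev and Markov inequalities, with probability at least $0.9$, all but $d/6$ types have $(Q(x)-1/d)^2\le C\alpha/k^2$. The exceptional types hold at most $k/2$ clusters. Since $n\le k$, all remaining folds satisfy the hypothesis of (8).

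In both cases $\mathrm{Err}_{\rm II}-\mathrm{Err}_{\rm I}\ge c\rho$ on a subset of $\mathcal E$ of probability at least $1/2$. The estimator sees the same input under both readings. By the triangle inequality, its two Bayes risks sum to at least $c\rho/2$.

*Bidirectional leakage.* In each reading, replace $P_j$ by

$$\tilde P_j=pP_j+(1-p)P_0=Q+p(P_j-\bar P),$$

and keep $\eta$. These clusters are IID given the instance. Both readings give the same $O_j=Q+\frac12(P_j-\bar P)$. The target becomes

$$\int\Lambda_x(Q)\,dQ+\frac1k\sum_j\int g_j\,d\tilde P_j,\qquad g_j(x)=\Lambda_x\Big(Q-\frac{p(P_j-\bar P)}{k-1}\Big)-\Lambda_x(Q).$$

The first term is common to both readings. For $x\ne x_j$, we have $|g_j(x)|\le4n\alpha/k^2=o(\rho)$.

At $x_j$, the training probability again falls by at least $1/(32k)$ and stays within $1/k$ of $Q(x_j)$. So $g_j(x_j)$ is nonnegative and increases as before. Its weight $\tilde P_j(x_j)$ is at least $1/2$ and increases with $p$. The same separation follows, with a smaller constant. □

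## 5 Extensions

**Loss on a new cluster.** Under the assumptions of Section 3.3, our estimators also recover $\mathrm{Err}_{\rm new}=\mathbb E_{P\sim H}\int\Lambda_z(Q)\,dP$. Lemma 9 of [15] concerns a symmetric algorithm on $k$ IID inputs with loss in $[0,1]$. It bounds the mean squared error of leave-one-out by $1/(2k)+3\beta$, where $\beta$ is the mean absolute change in test loss on deleting one input.

Treat the clusters as inputs. Lemma 3.5(2) with $(a,b)=(0,\theta)$ gives $\beta\le\sqrt{C_1/k}$. Hence $\mathbb E|\mathrm{Err}-\mathrm{Err}_{\rm new}|=O(k^{-1/4})$.

**Histograms and model selection.** Theorems 3.2 and 3.8 compare the laws of whole training sets, so they are also uniform over bounded losses. With unlimited data, they cover the loss histograms considered in [1], with no dependence on the number of bins. They also cover a learner selected after inspecting the data.

**Open questions.** The finite-sample theorem is proved only for unidirectional leakage. It leaves a factor $\sqrt{\log\log k}$, and it needs $\omega(\log k)$ records per cluster for consistency. We do not know whether a bounded number of records per cluster suffices to evaluate a single fitted model. We also have not treated unequal cluster weights or errors that depend on the features. The constants are not optimized, and we make no claim about performance at practical values of $k$.

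## 6 Conclusions

A single fold does not reveal how much has leaked into it, but many IID clusters together limit how much that ignorance can matter. For equally likely clusters, uniform errors and unlimited data, the cost of an unknown leakage probability is $\Theta(\rho(n,k))$ when all learners are evaluated at once. At $n\asymp k$ this is $\Theta(1/\sqrt{\log k})$, and for missed links with $s\ge1/2$ it is nearly attained from $k^{1+o(1)}$ records. Any faster uniform rate requires further assumptions or outside information about the clustering.

## Appendix A: Deferred proofs

### A.1 Proof of Lemma 3.3

Let $\nu(z)=\mathbb Eh(z,\xi_1)$, $\nu_0=\beta/(2K)$ and $\mathcal Z_0=\{\nu\ge\nu_0\}$. Since $\int\nu\,dA=2\nu_0$ and $A$ has mass at most one, $\sigma:=\int_{\mathcal Z_0}\nu\,dA\ge\nu_0$. Define

$$g_J=\frac1\sigma\int_{\mathcal Z_0}\nu(z)^{1-r}\prod_{j\in J}h(z,\xi_j)\,A(dz),\qquad U=\binom Kr^{-1}\sum_{|J|=r}g_J .$$

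Then $\mathbb EU=1$. The conditional expectation of $g_J$ given $u\ge1$ of its arguments is nonnegative, has mean one, and is at most $\kappa\nu_0^{-u}$. Hence $\mathbb Eg_Jg_{J'}\le\kappa\nu_0^{-u}$ when $|J\cap J'|=u\ge1$. Disjoint sets give independent terms.

Two independent uniform $r$-sets share exactly $u$ elements with probability at most $\binom ru(r/K)^u$. Therefore

$$\operatorname{Var}U\le\kappa\sum_{u=1}^r\binom ru\Big(\frac r{K\nu_0}\Big)^u\le\kappa(1+2r/\beta)^r .$$

By Chebyshev's inequality, $U>1/2$ except with probability $4\kappa(1+2r/\beta)^r$. The contribution of spoiled pairs to $U$ has mean at most $\zeta$, so it is below $1/2$ except with probability $2\zeta$. When both events hold, unspoiled pairs contribute a positive amount. □

### A.2 Proof of Lemma 3.5

Let $R$ be a mixture giving weight $\pi\in(0,2/k]$ to each $P_j$ with $j$ in some set $V$. Draw a training set from $R^{\otimes n}$, and let $N_j$ count its records from component $j$. Consider vectors $\omega$ supported on at most two elements of $V$, with entries in $[0,2\pi]$. Put

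$$Y_\omega=(1-|\omega|)^{-n}\prod_j(1-\omega_j/\pi)^{N_j}.$$

If $\ell$ is the loss at $z$ of the learner trained on this set, then

$$\mathbb E[\ell\,Y_\omega]=\Lambda_z\Big(\frac{R-\sum_j\omega_jP_j}{1-|\omega|}\Big).$$

Independence of the $n$ records gives

$$\mathbb EY_\omega Y_{\omega'}=\Big(1+\frac{\langle\omega,\omega'\rangle/\pi-|\omega||\omega'|}{(1-|\omega|)(1-|\omega'|)}\Big)^n .$$

Since $n\le Bk$, this equals

$$\exp\big(n\langle\omega,\omega'\rangle/\pi\big)+O(1/k),\tag{9}$$

which is bounded. For disjoint supports it equals, more precisely,

$$1-n|\omega||\omega'|+O(1/k^2).\tag{10}$$

We use Bessel's inequality in the following form. If the Gram matrix of a family $(X_u)$ has absolute row sums at most $C$, then its operator norm is at most $C$, and $\sum_u(\mathbb E\,\ell X_u)^2\le C\,\mathbb E\ell^2\le C$.

*Claim 1.* The case $a=\theta$ is trivial. Otherwise take $R=Q[a1_J]$, $V=J$ and $\pi=(p-sa)/(k-sa|J|)$. The influence of $j$ is $\mathbb E\,\ell X_j$ with $X_j=Y_{\pi1_j}-Y_0$. By (9), the Gram matrix has diagonal entries $O(1)$ and other entries $O(1/k)$.

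*Claim 2.* Take $R=Q$, $V=[k]$, $\pi=p/k$ and $X_j=Y_{(sb/k)1_j}-Y_{(sa/k)1_j}$. The same bounds apply.

*Claim 3.* Take $R=Q[\theta1_I]$, $V=[k]\setminus I$, $\pi=p/(k-p|I|)$ and $\pi'=b\pi/\theta\le2\pi$. The difference in the claim is $\mathbb E\,\ell X_{ij}$, where

$$X_{ij}=Y_{\pi'1_j}-Y_{\pi1_j}-Y_{\pi'1_j+\pi1_i}+Y_{\pi1_j+\pi1_i}.$$

This is a mixed difference in coordinates $i$ and $j$. Consider a Gram entry $\mathbb EX_{ij}X_{i'j'}$.

- If the pairs share both indices, it is $O(1)$.
- If they share one index, the leading term of (9) does not depend on the unshared coordinate. It cancels, leaving $O(1/k)$.
- If they are disjoint, the leading terms of (10) are affine in $\omega$. They cancel, leaving $O(1/k^2)$.

Each row has $O(1)$, $O(k)$ and $O(k^2)$ entries of these three kinds, so its absolute sum is $O(1)$.

*Claim 4.* Let $R=Q[\theta1_J]$, which is a probability measure. Then

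$$Q[\theta1_J+(b-\theta)1_j]=\frac{R-uP_j}{1-u},\qquad u=\frac{s(b-\theta)}{k-p|J|}.$$

The measures for $b$ and $b'$ have norm $1+O(1/k)$ and differ in norm by $O(|b-b'|/k)$. By telescoping, their $n$th powers differ in norm by $O(|b-b'|)$. □

### A.3 Proof of Lemma 3.7

We would like to apply Lemma 3.3 to the sets $S_j$. They are not independent, because every cluster appears in the training distribution. We therefore reveal all but a small fraction of the clusters and show that this nearly determines the influence of each remaining one.

Note that $\Delta_z(j,J)$ depends on the clusters in $J$ only through $P_j$, and it is symmetric in the clusters outside $J$.

Put $\gamma=\epsilon^5$ and $K=\lceil\epsilon^{15}k\rceil$, so that $L^2\le K\le2\epsilon^{15}k$. Let $\mathcal B$ be the $\sigma$-field generated by $P_{K+1},\dots,P_k$, the origins of all probes, and the values of the probes with origin outside $[K]$. Given $\mathcal B$, the clusters $P_1,\dots,P_K$ are still IID from $H$. Define

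$$A=\frac1k\Big(\mu_0+\sum_{i>K}\mu_i\Big),\qquad T(P)=\Big\{z:\ \mathbb P\big(|\Delta_z(1,[L])|\le4\epsilon\ \big|\ \mathcal B,\,P_1=P\big)\le\gamma\Big\}.$$

Both are determined by $\mathcal B$, and $A$ has mass at most one. Call $P$ *visible* if $kA(T(P))\ge\gamma$.

*Step 1: a cluster counted in (E1) is usually visible.* We show that

$$\mathbb P\big((\mu-\mu_1)(S_1)\ge3\gamma,\ P_1\text{ not visible}\big)\le C\epsilon^3.\tag{11}$$

By Lemma 3.5(2), each $z$ lies in at most $C/\epsilon^2$ of the sets $S_j$. Given a probe and its origin, the other clusters are exchangeable. So a probe whose origin is not $1$ lies in $S_1$ with probability at most $C/(k\epsilon^2)$. Hence

$$\mathbb E\sum_{i=2}^K\mu_i(S_1)\le\frac{CK}{k\epsilon^2}.\tag{12}$$

Next condition on the origins, and take a probe $z$ with origin outside $[K]$. Let $I\subseteq[K]$ have size less than $L$, and let $i,j\in[K]\setminus I$ be distinct. The clusters outside $I$, other than the origin of $z$, are exchangeable. Lemma 3.5(3) therefore gives

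$$\mathbb E\big(\Delta_z(j,I\cup\{j\})-\Delta_z(j,I\cup\{i,j\})\big)^2\le C/k^2.\tag{13}$$

Applying (13) along the chain $\{1\}\subset[2]\subset\dots\subset[L]$ yields

$$\mathbb E\big(\Delta_z(1,\{1\})-\Delta_z(1,[L])\big)^2\le CL^2/k^2 .$$

Let $\Delta'_z$ be $\Delta_z(1,[L])$ recomputed with independent copies of $P_{L+1},\dots,P_K$. The Efron–Stein inequality [16, Theorem 3.1] states that a function $Z$ of independent inputs satisfies $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z_i)^2$, whenever $Z_i$ does not depend on input $i$. Apply it conditionally on $\mathcal B$ and $P_1$, with $Z=\Delta_z(1,[L])$ and $Z_i=\Delta_z(1,[L]\cup\{i\})$. By (13), $\mathbb E(Z-\Delta_z')^2\le CK/k^2$. Combining the two bounds and summing over probes gives

$$\mathbb E\int\big(\Delta_z(1,\{1\})-\Delta'_z\big)^2A(dz)\le CK/k^2 .$$

If $z\in S_1\setminus T(P_1)$, then $|\Delta_z(1,\{1\})|>5\epsilon$, while $|\Delta'_z|\le4\epsilon$ with conditional probability greater than $\gamma$. It follows that

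$$\mathbb E\,kA\big(S_1\setminus T(P_1)\big)\le\frac{CK}{k\gamma\epsilon^2}.\tag{14}$$

By Markov's inequality, the random quantities in (12) and (14) are both at most $\gamma$, except with probability $CK/(k\gamma^2\epsilon^2)\le C\epsilon^3$. Since $\mu-\mu_1=kA+\sum_{i=2}^K\mu_i$, this proves (11).

*Step 2: visible clusters crowd some probe.* Let $\psi=\mathbb P(P_1\text{ visible}\mid\mathcal B)$. Condition on a value of $\mathcal B$ with $\psi\ge\gamma$. Apply Lemma 3.3 to $P_1,\dots,P_K$ with $r=L$ and

$$h(z,P)=\frac{\gamma\,\mathbf 1\{z\in T(P)\}}{kA(T(P))}\ \text{ for visible }P,\qquad h(z,P)=0\ \text{ otherwise}.$$

Here $\kappa=\gamma/k$ and $\beta=K\psi\gamma/k\ge\epsilon^{25}$.

Declare $(z,J)$ spoiled if $|\Delta_z(j,J)|\le4\epsilon$ for some $j\in J$. Suppose $J$ covers $z$, so that $z\in T(P_j)$ for all $j\in J$. Given the clusters in $J$, each of these $L$ events then has probability at most $\gamma$. We may thus take $\zeta=L\gamma=C_1\epsilon^3$.

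The measure $A$ is supported on probes, so an unspoiled cover contradicts (E2). Hence, when $\psi\ge\gamma$,

$$\mathbb P(\text{E2}\mid\mathcal B)\le\frac4k\big(1+2L\epsilon^{-25}\big)^L+2C_1\epsilon^3\le C\epsilon^3,\tag{15}$$

where the last step uses $L\log L\le c\log k$.

*Step 3: conclusion.* The event (E2) is invariant under permutations of the cluster indices. By exchangeability, (11) and (15),

$$\begin{aligned}\epsilon\,\mathbb P(\text{E1},\text{E2})&\le\mathbb P\big((\mu-\mu_1)(S_1)\ge3\gamma,\ \text{E2}\big)\\&\le C\epsilon^3+\mathbb P(P_1\text{ visible},\ \psi<\gamma)+\mathbb P(\text{E2},\ \psi\ge\gamma)\\&\le C\epsilon^3+\gamma+C\epsilon^3 .\end{aligned}$$

Dividing by $\epsilon$ completes the proof. □
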